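# Optimization around an amortized search space: the exact price of removing the bias floor

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained against a simulator can confine black-box optimization to a set $\mathcal M$ of low intrinsic dimension $\rho$. The regret bound known for this approach has a fast rate, but it also has two bias terms that never decay, and it needs manifold and eigenfunction assumptions. We determine every guarantee that such advice can provide. For any distribution $\pi$ on the designs, we give algorithms whose simple and cumulative regret are controlled by the mass of $\pi$ near the optimum. Conversely, the worst-case regret of any algorithm is matched by one of ours at all locations of the optimum at once, up to a constant factor and an additive $n^{-1/2}$. This holds on every compact domain and for every smoothness $\nu>0$. As a consequence, both bias terms can be made to vanish while the rate $n^{-\nu/(2\nu+\rho)}$ is kept on $\mathcal M$, and we find how fast they can vanish. The global dimension $\rho$ can also be replaced by the local rank of the network at the optimum.

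## 1 Introduction

An unknown utility $U$ is to be maximized over a compact design space $\mathcal D\subset\mathbb R^D$. From $n$ noisy evaluations, we look for
$$
x^\star\in\arg\max_{x\in\mathcal D}U(x). \tag{1}
$$
Fauvel et al. (2026) study the case where a simulator indicates where to look. Each simulator parameter $\phi\in\Phi\subset\mathbb R^p$ has an optimal design $\mathcal E^\star(\phi)$, which a network $\mathcal E_w$ approximates. Their method, BOASS, runs Bayesian optimization on the *amortized search space* $\mathcal M=\mathcal E_w(\Phi)$. For GP-UCB with a Matérn-$\nu$ prior, their main result bounds the simple regret by
$$
\Delta_{\mathcal M}\le r_n\le \Delta_{\rm model}+L_U\varepsilon_{\rm am}+\widetilde O\big(n^{-\nu/(2\nu+\rho)}\big). \tag{2}
$$
Here $\Delta_{\mathcal M}=U(x^\star)-\max_{\mathcal M}U$ and $\Delta_{\rm model}=U(x^\star)-\max_\phi U(\mathcal E^\star(\phi))$. The number $\varepsilon_{\rm am}$ is the error of the network and $L_U$ is a Lipschitz constant of $U$, so that $\Delta_{\mathcal M}\le\Delta_{\rm model}+L_U\varepsilon_{\rm am}$.

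Bound (2) has three limitations. The regret never falls below $\Delta_{\mathcal M}$. The set $\mathcal M$ must be a smooth $\rho$-dimensional manifold without boundary on which the kernel has uniformly bounded eigenfunctions. Finally, the rate depends on a global dimension. Its authors leave open whether the number of locally active directions can be used instead.

This paper addresses all three.

- **A characterization of attainable regret.** We view worst-case regret as a function of the location of the optimum and describe all attainable such functions, for simple and for cumulative regret (Propositions 1 and 2). This is the main result.
- **Removal of the bias floor.** One algorithm keeps the rate in (2) and has vanishing regret wherever the optimum lies, without knowing $\Delta_{\rm model}$ or $\varepsilon_{\rm am}$. It needs only a covering bound on $\mathcal M$, and lower bounds show that the trade-off is sharp (Propositions 3 and 4). The floor is also removed in the Gaussian process model of (2) (Proposition 5).
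- **Local dimension.** The regret adapts to the rank and the singular values of the network near the optimal parameter (Proposition 6).

Section 2 reviews earlier work and Section 3 describes the method. Section 4 states the results, Section 5 evaluates them on a dosing problem, and Section 6 discusses their limits. All proofs are in the appendices.

## 2 Related Work

**Regret and intrinsic dimension.** The rate in (2) comes from Srinivas et al. (2010) and Vakili et al. (2021). Janz et al. (2026) obtain sharp information-gain bounds on cubes without the eigenfunction assumption. Minimax lower bounds are known on cubes (Scarlett et al., 2017), manifolds (Dorn et al., 2026) and general compact sets (Ma and Scarlett, 2026). Local polynomials give nearly matching upper bounds for Hölder classes and for kernels (Liu et al., 2021; Lee and Javidi, 2025). These results take the worst case over all locations of the optimum, so they cannot express the value of a search space that may be wrong.

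If $U$ is drawn from the Matérn prior on a whole cube and $\nu>2$, the faster cumulative rate $\widetilde O(\sqrt n)$ holds (Iwazaki, 2025; Takeno and Iwazaki, 2026). Those results do not remove the floor in (2), where $U$ is an arbitrary Lipschitz function outside $\mathcal M$. Proposition 1(c) lets our method retain any such guarantee that is available on $\mathcal M$.

**Unequal guarantees and priors on the optimum.** The closest work is Lattimore (2015), who characterizes the attainable vectors of per-arm cumulative regret in finite-armed bandits. Our cumulative results extend that characterization to smooth functions. We borrow both his handicapped index and the shape of his hard instance. Locatelli and Carpentier (2018) and Hadiji (2019) study the analogous trade-off across smoothness levels. A frontier for finite-armed identification with advice appears in arXiv:2612.46213. Priors on the optimum are used in $\pi$BO (Hvarfner et al., 2022), and Fauvel et al. test a version of it without a regret bound. The mass of good arms is a classical complexity measure (Berry et al., 1997), and the use of smoothness conditions local to the optimum is also standard (Bubeck et al., 2011).

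**Tools.** We use barycentric spanners (Awerbuch and Kleinberg, 2008), knockout tournaments (Falahatgar et al., 2017), and phased elimination under misspecification (Lattimore et al., 2020). The elimination confidence levels are in the spirit of MOSS (Audibert and Bubeck, 2009). Our rule for combining learners is a handicapped form of the optimistic estimate in regret balancing (Abbasi-Yadkori et al., 2020).

## 3 Prior-weighted search method

Rescale so that $\mathcal D$ has diameter at most $1$. Evaluations and recommendations are allowed in a nonempty compact set $\mathcal X\subseteq\mathcal D$, for instance $\mathcal D$ or $\mathcal M$. The utility is continuous, and $y_t=U(x_t)+\epsilon_t$ with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$, $0<\sigma\le1$. After at most $n$ evaluations the algorithm recommends $\widehat x_n$. The simple and cumulative regrets are
$$
r_n=\max_{\mathcal X}U-U(\widehat x_n),\qquad R_n=\sum_{t=1}^n\Big(\max_{\mathcal X}U-U(x_t)\Big).
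$$
In (2), $r_n$ refers to the best evaluated design, which the user cannot identify. Our recommendation is computed from the data and is itself an evaluated design, so our upper bounds also hold under that definition.

Balls $B(x,\ell)$ are closed and Euclidean. Fix $\nu>0$, let $\mathcal P$ be the polynomials of degree at most $\lfloor\nu\rfloor$, and let $m=\dim\mathcal P$. We measure smoothness at a single point $x$ by
$$
e_U(x,\ell)=\inf_{P\in\mathcal P}\ \sup_{\mathcal X\cap B(x,\ell)}|U-P|,\qquad L_n(x)=\sup_{\ell\ge n^{-1/\nu}}\ell^{-\nu}e_U(x,\ell).
$$
Let $\mathcal F$ be the Hölder-type class of continuous $U$ with $|U|\le1$ and $e_U(x,\ell)\le\ell^\nu$ for all $x\in\mathcal X$ and $\ell>0$. Let $\mathcal B$ be the unit ball of the reproducing kernel Hilbert space (RKHS) of a unit-variance Matérn-$\nu$ kernel. By Lemma 6, $L_n$ is bounded on $\mathcal B$, and it is $O(\sqrt{\log n})$ on Matérn sample paths.

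Prior-weighted search (PWS) takes a probability measure $\pi$ on $\mathbb R^D$, such as the law of the network output. It has two steps.

**Resolution step.** For $\Lambda\ge1$ and $\alpha>0$, define the *resolution*
$$
h_\pi(x;\Lambda,\alpha)=\min\Big\{1,\ \inf\{\ell>0:\ \Lambda\,\ell^\alpha\,\pi(B(x,\ell))\ge1\}\Big\}. \tag{3}
$$
Searching a ball of radius $\ell$ to accuracy $\ell^\nu$ costs about $\ell^{-2\nu}$ evaluations and $\ell^{-\nu}$ regret. With $\alpha=2\nu$ or $\alpha=\nu$, (3) is the smallest radius that the ball's share of a budget $\Lambda$ can pay for. Offline, PWS covers $\mathcal X$ by cells of these radii.

**Online optimization step.** For simple regret, each cell proposes the maximizer of a local polynomial fit. The proposals play a knockout tournament, which smaller cells enter later. For cumulative regret, each cell runs an elimination algorithm, and an index decides which cell is served. Appendix A specifies both versions.

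## 4 Regret analysis under prior-weighted search

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\nu,D,p,\sigma$, the kernel and the constants in (A1) and (A3) below.

### 4.1 The attainable guarantees

The first proposition compares PWS with any design $x$. It requires no smoothness of $U$ beyond what $L_n(x)$ measures.

**Proposition 1 (Upper bounds).** *There is $C=C_\nu m^2$, with $C_\nu$ depending only on $\nu$, such that the following hold for every $\mathcal X$, $\pi$, $U$ and $x\in\mathcal X$.*

*(a) If $n\ge C$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$, the simple-regret version satisfies*
$$
r_n\le\underbrace{\max_{\mathcal X}U-U(x)}_{\text{comparator gap}}+\underbrace{C\Big(L_n(x)+\sqrt{\log(e/\delta)}\Big)\,h_\pi(x;n,2\nu)^\nu}_{\text{online optimization error}}. \tag{4}
$$
*The same bound holds for $\mathbb E r_n$ with $1$ in place of the square root.*

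*(b) If $|U|\le1$, the cumulative version with exploration budget $b\in[1,n]$ satisfies*
$$
\frac{\mathbb E R_n}{n}\le\max_{\mathcal X}U-U(x)+C\,\frac bn+C\big(1+L_n(x)\big)\,h_\pi(x;b,\nu)^\nu. \tag{5}
$$

*(c) In (b), let $\mathcal X=\mathcal D$. Suppose that some algorithm evaluates only in $\mathcal M$ and has cumulative regret at most $b$ relative to $\max_{\mathcal M}U$, with probability at least $1-\delta$. Adding it to PWS preserves (5) and also gives $\mathbb ER_n\le n\Delta_{\mathcal M}+Cb+2n/b+2n\delta$.*

The proof is in Appendix B. The constant is polynomial in $D$ and does not depend on the geometry of $\mathcal X$ or $\pi$.

To state the converse, associate with any algorithm, possibly randomized, its *regret profiles*
$$
S(x)=\sup\Big\{\mathbb E r_n:\ U\in\mathcal B,\ x\in\arg\max_{\mathcal X}U\Big\},\qquad
A(x)=\sup\Big\{\tfrac1n\mathbb E R_n:\ U\in\mathcal F,\ x\in\arg\max_{\mathcal X}U\Big\}.
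$$

**Proposition 2 (Every algorithm has a prior).** *Fix any $\mathcal X$, any $n$ and any algorithm.*

*(a) There is a probability measure $\pi$ such that, for all $x\in\mathcal X$,*
$$
h_\pi(x;n,2\nu)^\nu\le C\big(S(x)+n^{-1/2}\big).
$$

*(b) There are a probability measure $\pi$ and $b\in[\sqrt n,n]$ such that, for all $x\in\mathcal X$,*
$$
b/n+h_\pi(x;b,\nu)^\nu\le C\big(A(x)+n^{-1/2}\big).
$$

The proof is in Appendix D. When $x$ is a maximizer, the left-hand sides are the bounds (4) and (5), up to constants. Thus, however an algorithm uses the simulator, some PWS has a profile no larger at any point, up to a constant factor and $n^{-1/2}$. It remains only to choose $\pi$ and $b$.

### 4.2 Removing the bias floor

Let $\mathcal X=\mathcal D$. We use the following assumptions.

- **(A1)** $\mathcal M$ is compact. For some $0<\rho\le D$ and all $\ell\in(0,1]$, it is covered by at most $C_{\mathcal M}\ell^{-\rho}$ balls of radius $\ell$.
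- **(A2)** Some maximizer $\phi$ of $U\circ\mathcal E^\star$ satisfies $\|\mathcal E_w(\phi)-\mathcal E^\star(\phi)\|\le\varepsilon_{\rm am}\le1$.

The manifold assumption behind (2) implies (A1), which also allows boundaries, creases and self-intersections. Assumption (A2) is that of Fauvel et al., with the Euclidean metric.

Put $\tau=n^{-1/(2\nu+\rho)}$. For $s\in[0,1]$ and $q\in\{1,2\}$, let $\bar s=\max\{s,\tau\}$ and
$$
\psi_q(s)=\tau^\nu\Big[\lambda(s)\,(\bar s/\tau)^{D-\rho}\Big]^{\frac{\nu}{q\nu+D}},\qquad
\lambda(s)=\min\big\{\log(en),\ \log^2(e\bar s/\tau),\ \log^2(e/\bar s)\big\}. \tag{6}
$$

**Proposition 3.** *Under (A1) and (A2), there is a prior, built from $\mathcal M,\rho,\nu,n$ alone, for which PWS satisfies, for every $U\in\mathcal F\cup\mathcal B$,*
$$
\mathbb E r_n\le\min\Big\{\underbrace{\Delta_{\mathcal M}+Cn^{-\frac{\nu}{2\nu+\rho}}}_{\text{trust the network}},\ \underbrace{\Delta_{\rm model}+C\psi_2(\varepsilon_{\rm am})}_{\text{trust the simulator}},\ \underbrace{C\psi_2\big(\operatorname{dist}(x^\star,\mathcal M)\big)}_{\text{trust neither}}\Big\}. \tag{7}
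$$
*The distance may be replaced by any larger $s\le1$. With $b=n\tau^\nu$, the cumulative version satisfies the same bound for $\mathbb ER_n/n$, with $\psi_1$ in place of $\psi_2$.*

Propositions 3–6 are proved in Appendix E. The first entry of (7) is already at most the right-hand side of (2). The other two entries have three consequences.

- An amortization error up to $\tau$ costs nothing, because $\psi_q(s)=\tau^\nu$ for $s\le\tau$.
- A larger error costs $\psi_q(\varepsilon_{\rm am})\le C\varepsilon_{\rm am}^\nu$ instead of $L_U\varepsilon_{\rm am}$, and this cost tends to zero as $n$ grows.
- However wrong the simulator is, the simple and average regrets are at most constant multiples of, respectively,
$$
\psi_2(1)=n^{-\frac{\nu}{2\nu+D}},\qquad \psi_1(1)=n^{-\frac{\nu(\nu+\rho)}{(2\nu+\rho)(\nu+D)}}. \tag{8}
$$

For simple regret, the two endpoints $s=0$ and $s=1$ could also be obtained by running two optimizers side by side. For cumulative regret this fails. The next result shows that the slower second exponent in (8) is unavoidable.

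Write $\mathcal M_s=\{x\in\mathcal D:\operatorname{dist}(x,\mathcal M)\le s\}$, and let $\underline\psi_q$ be $\psi_q$ with $\lambda$ replaced by $1$.

- **(A3)** $0<\rho<D$, and $\operatorname{vol}(\mathcal M_s)\ge c_{\mathcal M}s^{D-\rho}$ for all $s\in(0,1]$.

This holds, for example, if $\mathcal D$ is a convex body and $\mathcal M$ contains a $\rho$-dimensional $C^1$ disc.

**Proposition 4 (Sharpness).** *Assume (A3) and fix $K\ge1$. For all large $n$ and every algorithm, with $c$ allowed to depend on $K$:*

*(a) $\sup_{\mathcal M_s}S\ge c\,\underline\psi_2(s)$ for all $s\in[0,1]$.*

*(b) If $\inf_{\mathcal D}A\le K\tau^\nu$, then $\sup_{\mathcal M_s}A\ge c\,\underline\psi_1(s)$ for all $s\in[0,1]$.*

*(c) In each case there is an $s$ at which the lower bound holds with the extra factor $(\log n)^{\nu/(q\nu+D)}$, where $q=2$ in (a) and $q=1$ in (b).*

So $\psi_q$ is optimal up to constants for $s\lesssim\tau$ and for $s\asymp1$. In between, it loses at most the logarithmic factor in (c), which every algorithm must lose somewhere.

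### 4.3 The Gaussian process model

The hypotheses behind (2) make $U$ smooth on $\mathcal M$ but only Lipschitz elsewhere. The floor can be removed in that model too.

**Proposition 5.** *Assume (A1), and let the restriction of $U$ to $\mathcal M$ be a Matérn-$\nu$ sample path. There is an algorithm such that, for $n\ge C$, with probability at least $1-\delta$,*
$$
r_n\le\Delta_{\mathcal M}+C\sqrt{\log(en/\delta)}\;n^{-\frac{\nu}{2\nu+\rho}}.
$$
*On the same event, if $U$ is $L_U$-Lipschitz on $\mathcal D$ and (A2) holds, then*
$$
r_n\le\min\big\{\Delta_{\rm model}+C'\widetilde\psi(\varepsilon_{\rm am}),\ C'n^{-\frac1{2+D}}\big\}.
$$
*Here $\widetilde\psi$ is $\psi_2$ computed with $\nu=1$, and $C'=C\big(L_U+\sqrt{\log(e/\delta)}\big)$. The algorithm knows neither $L_U$ nor $\varepsilon_{\rm am}$, and both may be random.*

This recovers the upper bound in (2) without convexity of $\Phi$, derivative tails, a manifold structure or bounded eigenfunctions. It also shows that $r_n\to0$ in probability.

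### 4.4 Local dimension

Let $\mu$ be the distribution of the simulator parameters, and let $\pi$ be the law of $\mathcal E_w(\phi)$ for $\phi\sim\mu$. Take $\mathcal X=\mathcal M$, so that no evaluation leaves the amortized search space. Let $\phi^\star$ maximize $U\circ\mathcal E_w$.

- **(A4)** There are a measurable map $\Theta:[-1,1]^p\to\Phi$, a number $\mu_0>0$ and sensitivities $s_1\ge\dots\ge s_p\ge0$ with two properties. The measure $\mu$ dominates $\mu_0$ times the law of $\Theta(u)$ for uniform $u$. For all $u$, $\|\mathcal E_w(\Theta(u))-\mathcal E_w(\phi^\star)\|\le\sum_ks_k|u_k|$.

**Proposition 6.** *Under (A4), for $n\ge C$, PWS with this prior has simple regret on $\mathcal M$ satisfying*
$$
\mathbb E r_n\le C\big(1+L_n(\mathcal E_w(\phi^\star))\big)\max_{0\le k\le p}\Big(\frac{s_1\cdots s_k}{\mu_0\,n}\Big)^{\frac{\nu}{2\nu+k}}. \tag{9}
$$
*If $\mathcal M$ is the box $\prod_k[-s_k,s_k]$, then for every algorithm $\sup_{\mathcal M}S+n^{-1/2}$ is at least $c$ times the maximum in (9) with $\mu_0=1$.*

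The algorithm uses none of $\phi^\star,\Theta,\mu_0,s_k$. Two cases are of interest when $\phi^\star$ is interior and $\mu$ has a density bounded below near it.

- Suppose $\mathcal E_w$ is $C^1$ with constant rank $\rho_\star$ near $\phi^\star$. The rank theorem gives a chart in which $\mathcal E_w$ depends on $\rho_\star$ coordinates only, so $s_k=0$ for $k>\rho_\star$. The rate is $n^{-\nu/(2\nu+\rho_\star)}$, however large the dimension of $\mathcal M$ is elsewhere.
- Suppose $\mathcal E_w$ is affine on $B(\phi^\star,\theta\sqrt p)$, as a ReLU network is inside an activation region. Take $\Theta(u)=\phi^\star+\theta Vu$, where the columns of $V$ are the right singular vectors of the Jacobian. Then $s_k$ is $\theta$ times the $k$th singular value.

This gives the local bound asked for by Fauvel et al. By (10) below, the average of this prior and that of Proposition 3 has, up to constants, the finer of their two resolutions at every point.

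## 5 Use-case: exponents for Levodopa dosing

The dosing problem of Fauvel et al. has $D=13$ and uses $\nu=5/2$. Take $\rho=3$, the lower end of their estimate. The regret exponent on $\mathcal M$ is then $5/16\approx0.31$. When the simulator fails, BOASS has exponent $0$, whereas (8) gives $5/36\approx0.14$ for simple regret and about $0.11$ for average regret. By Proposition 4, an algorithm with average-regret exponent $5/16$ on $\mathcal M$ cannot improve the last figure.

Their median Jacobian singular values, relative to the largest, begin $1,\ 0.13,\ 1.1\cdot10^{-2},\ 4.2\cdot10^{-4}$, and none of the thirteen is zero. The learned set is therefore thin rather than low-dimensional, a situation that (9) covers and (2) does not. As an idealization, take these ratios as the $s_k$ and set $\mu_0=1$. The maximum in (9) is then attained at some $k\le3$ whenever $n\le s_1s_2s_3/s_4^8\approx10^{24}$.

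These figures illustrate exponents only. Our constants are too large to be informative at a budget of fifty evaluations.

## 6 Discussion

In the worst case, advice about the location of the optimum amounts to a probability measure, together with an exploration budget if cumulative regret matters. A hard restriction to $\mathcal M$ is one choice. Spreading a constant fraction of the mass around $\mathcal M$ removes the bias floor and costs only a constant factor on $\mathcal M$.

Several limits remain. The guarantees are for PWS, not for GP-UCB, and we do not address its computational cost. The smoothness and the horizon are known, and the feedback is scalar. The cumulative converse is proved over $\mathcal F$, while the simple-regret converse already holds over $\mathcal B$. All lower bounds are worst-case statements, and we do not claim that Proposition 5 is optimal for sample paths. Finally, removing the floor requires evaluations outside $\mathcal M$, so any safety constraints must be built into $\mathcal X$.

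## 7 AI use and reproducibility statement

This paper was written by an AI system. It reports no experiments. The inputs to Section 5 are taken from Fauvel et al. (2026).

## Appendix A. Method summary

### A.1 Cells and nodes

Write $h=h_\pi(\cdot\,;\Lambda,\alpha)$. Clearly $\Lambda^{-1/\alpha}\le h\le1$. The function $h$ is $1$-Lipschitz, because $B(x',\ell+\|x-x'\|)\supseteq B(x,\ell)$. If $h(x)<1$, right-continuity gives $\Lambda\ell^\alpha\pi(B(x,\ell))\ge1$ for all $\ell\ge h(x)$. For $K\ge1$, enlarging the radius by the factor $K^{1/\alpha}$ shows that
$$
\Lambda\ell^\alpha\pi(B(x,\ell))\ge1/K\ \Longrightarrow\ h(x)\le K^{1/\alpha}\ell. \tag{10}
$$
In particular, dividing $\Lambda$ by $K$ multiplies $h$ by at most $K^{1/\alpha}$.

Call a radius *dyadic* if it is $2^{-j}$ for an integer $j\ge0$. The first lemma is Vitali's selection argument.

**Lemma 1.** *Let $G\subseteq\mathcal X$ and $g:G\to[g_0,1]$ with $g_0>0$. Let $\ell(x)$ be the dyadic radius in $[g(x),2g(x))$. There is a finite $Z\subseteq G$ such that the balls $B(z,\ell(z))$, $z\in Z$, are disjoint, and each $x\in G$ has a $z\in Z$ with $\ell(z)\le\ell(x)$ and $\|x-z\|\le2\ell(x)$.*

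*Proof.* Go through the finitely many radii in increasing order. For each, add a maximal family of balls $B(x,\ell(x))$ of that radius that are disjoint from each other and from those already chosen. The families are finite because $\mathcal X$ is bounded. By maximality, every $B(x,\ell(x))$ meets a chosen ball whose radius is no larger. ∎

**Lemma 2 (Cells).** *Let $C_\alpha=2/(1-2^{-\alpha})$. There are finitely many cells $X_i=\mathcal X\cap B(z_i,2\ell_i)$, with $z_i\in\mathcal X$ and $\ell_i\le1$, such that $\sum_i\ell_i^{-\alpha}\le C_\alpha\Lambda$. Every $x\in\mathcal X$ has a cell with*
$$
x\in X_i\subseteq B(x,4\ell_i),\qquad h(x)\le\ell_i\le2h(x). \tag{11}
$$
*Consequently,*
$$
\int_{\mathcal X}h(x)^{-\alpha-D}\,dx\le C\Lambda. \tag{12}
$$

*Proof.* Apply Lemma 1 to $g=h$ on $G=\{x\in\mathcal X:h(x)<1\}$. By disjointness,
$$
\sum_{z\in Z}\ell(z)^{-\alpha}\le\Lambda\sum_{z\in Z}\pi\big(B(z,\ell(z))\big)\le\Lambda.
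$$
Create a cell for each $z\in Z$ and each dyadic radius in $[\ell(z),1]$. Add the cell $\mathcal X$ with radius $1$. Summing geometric series gives $\sum_i\ell_i^{-\alpha}\le1+\Lambda/(1-2^{-\alpha})\le C_\alpha\Lambda$.

For $x\in G$, take the $z$ given by Lemma 1 and its cell of radius $\ell(x)$. For $x\notin G$, take the added cell. This proves (11). Finally, (11) bounds the integral by $\sum_i\operatorname{vol}(B(z_i,2\ell_i))(\ell_i/2)^{-\alpha-D}\le C\sum_i\ell_i^{-\alpha}$. ∎

For a nonempty compact $X\subseteq\mathcal X$, put $e(X)=\inf_{P\in\mathcal P}\sup_X|U-P|$.

**Lemma 3 (Nodes).** *There are at most $m$ nodes $u_j\in X$ and polynomials $P_j\in\mathcal P$, depending only on $X$, such that for any numbers $\bar y_j$ the fit $\widehat U=\sum_j\bar y_jP_j$ satisfies*
$$
\sup_X|\widehat U-U|\le(m+1)\,e(X)+\sum_j|\bar y_j-U(u_j)|.
$$

*Proof.* Let $Q_1,\dots,Q_{m'}$ be a basis of the restriction of $\mathcal P$ to $X$. Choose $u_1,\dots,u_{m'}\in X$ maximizing $|\det(Q_a(u_j))|$. The maximum is positive by linear independence. Let $P_j(x)$ be the determinant with $u_j$ replaced by $x$, divided by the original determinant. Then $|P_j|\le1$ on $X$. Cramer's rule gives $P=\sum_jP(u_j)P_j$ on $X$ for every $P\in\mathcal P$. Hence, on $X$,
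$$
\widehat U-U=\sum_j\big(\bar y_j-U(u_j)\big)P_j+\sum_j(U-P)(u_j)\,P_j+(P-U).
$$
Bound each term and take the infimum over $P$. ∎

To *fit on $X$ with $T$ samples* means to evaluate each node $T$ times and use the sample means as $\bar y_j$. All maximizers are selected measurably.

### A.2 The algorithms

**PWS for simple regret.** Let $n_0=(2m+25)C_{2\nu}$, where $C_{2\nu}$ is the constant of Lemma 2. Build the cells with $\alpha=2\nu$ and $\Lambda=n/n_0$.

1. For each $i$, fit on $X_i$ with $\lceil\ell_i^{-2\nu}\rceil$ samples. Candidate $i$ is a maximizer of the fit on $X_i$. Evaluate it once.
2. Candidate $i$ enters a tournament at level $k_i$, the least integer $k\ge0$ with $(3/2)^k\ge\ell_i^{-2\nu}$.
3. At level $k$, pair the candidates present according to a bracket fixed in advance. Evaluate both members of each pair $\lceil(3/2)^k\rceil$ new times, and promote the one with the larger mean. An unpaired candidate is promoted without evaluations.
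4. When all candidates have entered and only one remains, recommend it.

**Local learner on $X$ with depth $J$.** Set $X^0=X$, $T_k=4^{k+1}(J-k+1)$ and $w_k=(2m+1)2^{-k}$. In phase $k=0,\dots,J$, fit $\widehat U_k$ on $X^k$ with $T_k$ samples and keep
$$
X^{k+1}=\Big\{x\in X^k:\ \widehat U_k(x)\ge\max_{X^k}\widehat U_k-2w_k\Big\}.
$$
After phase $J$, evaluate one point of $X^{J+1}$ forever.

**PWS for cumulative regret.** Build the cells with $\alpha=\nu$ and $\Lambda=b$. Cell $i$ runs a local learner whose depth $J_i$ is the least integer $J\ge0$ with $2^{-J}\le\ell_i^\nu$. It receives the *credit* $b_i=384m^22^{J_i}$. Suppose it has been served $t$ times and its observations sum to $Y_i(t)$. Its index is
$$
I_i(t)=\frac{Y_i(t)+2b_i}{t}-\frac1{b_i},\qquad I_i(0)=+\infty. \tag{13}
$$
In each round, a learner with the largest index makes its next evaluation. Each learner sees only its own observations.

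## Appendix B. Regret bounds for prior-weighted search

### B.1 Simple regret

*Proof of Proposition 1(a).* We first check the budget. Let $N_k$ be the number of candidates present at level $k$, and $E_k$ the number entering there. Since $N_k=\lceil N_{k-1}/2\rceil+E_k$, we have $(N_k-1)_+\le\frac12(N_{k-1}-1)_++E_k$. The number of pairs at level $k$ is therefore at most
$$
(N_k-1)_+\le\sum_{i:\,k_i\le k}2^{k_i-k}.
$$
Each pair uses at most $4(3/2)^k$ evaluations, so the tournament uses at most $16\sum_i(3/2)^{k_i}\le24\sum_i\ell_i^{-2\nu}$. Step 1 uses at most $(2m+1)\sum_i\ell_i^{-2\nu}$. By Lemma 2, the total is at most $n$.

Now fix $x$ and its cell $i$ from (11). By Lemma 3, candidate $i$ has utility at least
$$
U(x)-2(m+1)e(X_i)-2\sum_j|\bar y_j-U(u_j)|.
$$
Follow the branch of the bracket from this candidate to the winner. At a duel of level $k$, the utility of the holder of the branch drops by at most $|\xi_k|$, where $\xi_k$ is the difference of the two noise means. This is a centered Gaussian with standard deviation at most $\sqrt2\,(2/3)^{k/2}$. These deviations sum to at most $8\ell_i^\nu$ over $k\ge k_i$. Hence
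$$
U(x)-U(\widehat x_n)\le2(m+1)e(X_i)+\Xi,
$$
where $\Xi$ is a sum of absolute values of centered Gaussians whose standard deviations total at most $v=(2m+8)\ell_i^\nu$.

Minkowski's inequality gives $\|\Xi\|_{L^a}\le\sqrt a\,v$ for $a\ge1$. So $\mathbb E\Xi\le v$. Markov's inequality with $a=\log(e/\delta)$ gives $\Xi\le3\sqrt a\,v$ with probability at least $1-\delta$.

Since $\ell_i\ge n^{-1/\nu}$, we have $e(X_i)\le L_n(x)(4\ell_i)^\nu$. By (10) and (11), $\ell_i^\nu\le2^\nu\sqrt{n_0}\,h_\pi(x;n,2\nu)^\nu$. This proves (4) and its version in expectation. ∎

### B.2 Cumulative regret

Throughout this subsection, $|U|\le1$.

**Lemma 4 (Local learner).** *Run the local learner on $X$ with depth $J$. There is a random $Z\ge0$, with $\mathbb EZ\le24m(2^{-J}+e(X))$, such that for all $t$*
$$
\sum_{s\le t}U(x_s)\ge t\Big(\max_XU-Z\Big)-384m^22^J.
$$

*Proof.* For the nodes and sample means of phase $k$, set
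$$
\eta_k=\sum_j\big(|\bar y_j-U(u_j)|-2^{-k}\big)_+,\qquad \eta=\sum_{k=0}^J\eta_k.
$$
A Gaussian $\xi\sim\mathcal N(0,v^2)$ satisfies $\mathbb E(|\xi|-a)_+\le v\exp(-a^2/2v^2)$. Apply this conditionally on the earlier phases, with $v^2\le1/T_k$ and $a=2^{-k}$. It gives $\mathbb E\eta_k\le m2^{-k}4^{-(J-k+1)}$, so $\mathbb E\eta\le m2^{-J}$.

Let $k_0$ be the largest $k\le J$ with $e(X)\le2^{-k}$. It exists because $e(X)\le1$, and $2^{-k_0}\le2^{-J}+2e(X)$. For $k\le k_0$, Lemma 3 gives
$$
\sup_{X^k}|\widehat U_k-U|\le w_k+\eta_k. \tag{14}
$$
Put $v_k=\max_{X^k}U$ and let $k\le k_0$. If a maximizer of $U$ on $X^k$ survives, then $v_{k+1}=v_k$. Otherwise its fitted value is more than $2w_k$ below that of the maximizer of $\widehat U_k$, which survives. By (14), $v_{k+1}\ge v_k-2\eta_k$ in both cases. Using (14) again, every $x\in X^{k+1}$ satisfies
$$
U(x)\ge v_k-4w_k-2\eta_k\ge v_0-4w_k-2\eta. \tag{15}
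$$

Set $Z=4w_{k_0}+2\eta$, which has the stated bound on its expectation. By (15), every evaluation after phase $k_0$ has utility at least $v_0-Z$. Every evaluation in a phase $k\le k_0$ has utility at least $v_0-Z-8w_k$. For $k\ge1$ this is (15), and for $k=0$ it follows from $|U|\le1$. Finally,
$$
\sum_{k\le J}8w_k\,mT_k=32m(2m+1)\sum_{k\le J}2^k(J-k+1)\le384m^22^J.\qquad\blacksquare
$$

**Lemma 5 (Combining learners).** *Apply rule (13) to any finite family of learners with credits $b_j\ge1$. Let $x_{i,1},x_{i,2},\dots$ be the evaluations of learner $i$ when it runs alone, and let*
$$
V_i=\min\Big\{1,\ \min_{1\le t\le n}\frac1t\Big(b_i+\sum_{s\le t}U(x_{i,s})\Big)\Big\}.
$$
*Then, for every $i$,*
$$
\mathbb E\sum_{t\le n}U(x_t)\ge n\big(\mathbb EV_i-2/b_i\big)-5\sum_jb_j.
$$

*Proof.* Give each learner its own noise sequence, which does not change the law of the run. Let $W_j(t)$ be the partial sums of the sequence of learner $j$. For $a>0$, the process $\exp(\pm2aW_j(t)-2a^2t)$ is a nonnegative supermartingale. The maximal inequality gives, for $u>0$,
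$$
\Pr\big(\exists t:\ \pm W_j(t)\ge u+at\big)\le \exp(-2au).
$$
Integrate over $u$ with $a=1/b_j$, and over $a$ with $u=b_j$. The variables
$$
M_j=\sup_{t\ge0}\Big(W_j(t)-\frac t{b_j}\Big),\qquad M'_j=\sup_{t\ge1}\Big(\frac{-W_j(t)-b_j}{t}\Big)_+
$$
then satisfy $\mathbb EM_j\le b_j/2$ and $\mathbb EM'_j\le1/(2b_j)$.

Let $\zeta=V_i-1/b_i-M'_i$, so that $\zeta\le1$. The index of learner $i$ never falls below $\zeta$. Hence any learner has index at least $\zeta$ whenever it is served.

Suppose that learner $j$ is served $n_j\ge2$ times. Its last selection gives $I_j(n_j-1)\ge\zeta$, which implies
$$
\sum_{s<n_j}U(x_{j,s})\ge(n_j-1)\zeta-2b_j-M_j.
$$
Its last evaluation has utility at least $-1\ge\zeta-2$. Its total utility is therefore at least $n_j\zeta-2b_j-M_j-2$. This bound also holds when $n_j\le1$. Sum over $j$, use $\sum_jn_j=n$, and take expectations. ∎

*Proof of Proposition 1(b) and (c).* Since $2^{J_j}\le2\ell_j^{-\nu}$, Lemma 2 gives $\sum_jb_j\le Cb$. Let $i$ be the cell of $x$ from (11). Then $\ell_i\ge b^{-1/\nu}\ge n^{-1/\nu}$, so $e(X_i)\le L_n(x)(4\ell_i)^\nu$. By Lemma 4,
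$$
\mathbb EV_i\ge U(x)-24m\big(1+4^\nu L_n(x)\big)\ell_i^\nu.
$$
Also $1/b_i\le\ell_i^\nu\le2^\nu h_\pi(x;b,\nu)^\nu$. Lemma 5 now gives (5).

For (c), add the given algorithm as learner $0$ with credit $b$. This changes only the constant in (5). Its cumulative regret on $\mathcal M$ is nondecreasing in time, so $V_0\ge\max_{\mathcal M}U$ with probability at least $1-\delta$. We always have $V_0\ge-1$. Apply Lemma 5 with $i=0$. ∎

## Appendix C. Local smoothness of Matérn functions

The Matérn kernel has spectral density $\varsigma(\omega)\propto(\kappa^2+\|\omega\|^2)^{-\nu-D/2}$ for some $\kappa>0$. Its RKHS on $\mathbb R^D$ consists of the real functions $U(x)=\int e^{i\omega\cdot x}u(\omega)\varsigma(\omega)\,d\omega$, with norm $\|u\|_{L^2(\varsigma)}$ (Wendland, 2004, Theorem 10.12). The ball $\mathcal B$ consists of the restrictions of those with norm at most $1$. The following facts are standard, and we include a proof that covers integer $\nu$.

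**Lemma 6.** *(a) Every $U\in\mathcal B$ satisfies $|U|\le1$ and $e_U(x,\ell)\le C\ell^\nu$.*

*(b) If $U$ is a continuous Matérn sample path on $\mathcal X$, then $\sup_xL_n(x)\le C\sqrt{\log(en/\delta)}$ with probability at least $1-\delta$.*

*Proof.* Fix a ball $B(z,\ell)$, and let $d=\lfloor\nu\rfloor$ and $\gamma=\min\{\nu,1\}/2$. Define
$$
F_x(\omega)=e^{i\omega\cdot x}-\mathbf 1\{\ell\|\omega\|\le1\}\,e^{i\omega\cdot z}\sum_{j\le d}\frac{(i\omega\cdot(x-z))^j}{j!}.
$$
Let $x,x'\in B(z,\ell)$ and $a=\|x-x'\|/\ell$. For $\ell\|\omega\|\le1$, Taylor's theorem gives $|F_x|\le(\ell\|\omega\|)^{d+1}$ and $|F_x-F_{x'}|\le a(\ell\|\omega\|)^{d+1}$. For $\ell\|\omega\|>1$, we have $|F_x|=1$ and $|F_x-F_{x'}|\le2(a\ell\|\omega\|)^\gamma$. Since $\varsigma(\omega)\le C\|\omega\|^{-2\nu-D}$ and $\gamma<\nu<d+1$, integration gives
$$
\|F_x\|_{L^2(\varsigma)}\le C\ell^\nu,\qquad\|F_x-F_{x'}\|_{L^2(\varsigma)}\le C\ell^\nu a^\gamma. \tag{16}
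$$

(a) The function $x\mapsto\int F_xu\varsigma$ differs from $U$ by an element of $\mathcal P$. Both claims follow from the Cauchy–Schwarz inequality.

(b) Realize $U$ as the restriction of the stationary field on $\mathbb R^D$. By the spectral representation, this field differs by a random element of $\mathcal P$ from a centered Gaussian field $G$ whose standard deviations and increments are bounded by (16).

We use two results (Adler and Taylor, 2007, Theorems 1.3.3 and 2.1.1). Dudley's bound states that $\mathbb E\sup G\le C\int_0^\infty\sqrt{\log N(\varepsilon)}\,d\varepsilon$, where $N$ is the covering number in the $L^2$ metric. The Borell–TIS inequality states that $\sup G$ exceeds its mean by $u\sup_x\|G(x)\|_{L^2}$ with probability at most $\exp(-u^2/2)$. By (16), applied to $\pm G$, they give
$$
\Pr\Big(\sup_{B(z,\ell)}|G|>C\ell^\nu(1+u)\Big)\le2\exp(-u^2/2).
$$
Take a union bound over the powers of two $\ell\in[n^{-1/\nu},2]$ and over $z$ in a minimal $\ell/2$-net of $\mathcal X$. The number of these balls is polynomial in $n$. Every $B(x,\ell')$ with $x\in\mathcal X$ and $n^{-1/\nu}\le\ell'\le1$ lies in one of them with $\ell\le4\ell'$. Radii $\ell'>1$ add nothing, since $\mathcal X\subseteq B(x,1)$. ∎

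## Appendix D. Every algorithm has a prior

Fix a smooth $\chi:\mathbb R^D\to[0,1]$, supported in the open unit ball, with $\chi(0)=1$.

**Lemma 7 (Bumps).** *There is $c_0\in(0,1]$ with the following property. Let $B(z_i,\ell_i)$ be finitely many disjoint balls with $\ell_i\le1$. Put $\chi_i=\chi((\cdot-z_i)/\ell_i)$ and $\theta_i=c_0\ell_i^\nu$. Then each $\theta_i\chi_i$ lies in $\mathcal B$, and $\sum_ia_i\theta_i\chi_i\in\mathcal F$ whenever all $|a_i|\le1$.*

*Proof.* After a change of variables, the squared RKHS norm of $\theta_i\chi_i$ is at most
$$
Cc_0^2\int|\widehat\chi(\xi)|^2(\kappa^2\ell_i^2+\|\xi\|^2)^{\nu+D/2}\,d\xi\le Cc_0^2.
$$
For the sum, fix a ball $B(x,\ell)$ and let $d=\lfloor\nu\rfloor$. The supports are disjoint, so the terms with $\ell_i\le\ell$ contribute at most $c_0\ell^\nu$ in absolute value. The remaining terms form a smooth function whose derivatives of order $d+1$ are bounded by $Cc_0\ell^{\nu-d-1}$. Its Taylor polynomial at $x$ has error at most $Cc_0\ell^\nu$ on the ball. Choose $c_0$ small enough. ∎

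*Proof of Proposition 2.* In case (a), set $f=S$, $q=2$ and $\Lambda=n$. In case (b), set $f=A$, $q=1$ and
$$
\Lambda=b=\min\{n,\ n\inf A+\sqrt n\}.
$$
Then $b/n\le A(x)+n^{-1/2}$ for all $x$, so in both cases it remains to bound the resolution.

**Step 1: a packing adapted to the profile.** Define
$$
g(x)=\Big(\frac{4\,(f(x)+n^{-1/2})}{c_0}\Big)^{1/\nu},\qquad G=\{x\in\mathcal X:g(x)\le1\}.
$$
We must find $\pi$ with $h_\pi(\cdot\,;\Lambda,q\nu)\le Cg$. This is automatic outside $G$, so assume that $G$ is nonempty. Lemma 1 gives disjoint balls $B(z_i,\ell_i)$ with $\ell_i=\ell(z_i)$. Their bump heights satisfy
$$
\theta_i\ge4f(z_i)+4n^{-1/2}. \tag{17}
$$
The next two steps prove that
$$
\sum_i\theta_i^{-q}\le C\Lambda. \tag{18}
$$
Both use one change of measure. Let $\mathbb E_0$ and $\mathbb E_i$ denote expectations under utilities $U_0$ and $U_i$. Suppose that a statistic $\Gamma_i\in[0,1]$ has $\mathbb E_i\Gamma_i\ge3/4$ and $\mathbb E_0\Gamma_i\le1/2$. The two laws are then at total variation distance at least $1/4$. Pinsker's inequality and the chain rule for relative entropy give
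$$
\frac18\le\frac1{2\sigma^2}\,\mathbb E_0\sum_t\big(U_i(x_t)-U_0(x_t)\big)^2. \tag{19}
$$

**Step 2: (18) for simple regret.** Take $U_0=0$, $U_i=\theta_i\chi_i\in\mathcal B$ and $\Gamma_i=\chi_i(\widehat x_n)$. The point $z_i$ maximizes $U_i$, and $r_n=\theta_i(1-\Gamma_i)$ under $U_i$. So (17) gives $\mathbb E_i\Gamma_i\ge3/4$.

Since $\sum_i\Gamma_i\le1$, at most one index has $\mathbb E_0\Gamma_i>1/2$. For that index, (17) gives $\theta_i^{-2}\le n/16$. For every other index, (19) gives $\theta_i^{-2}\le4\sigma^{-2}\,\mathbb E_0\sum_t\chi_i(x_t)^2$. These bounds sum to at most $4n/\sigma^2$, because the supports are disjoint.

**Step 3: (18) for cumulative regret.** Since $A\le2$, we can choose $x_0$ with $nA(x_0)\le n\inf A+\sqrt n\le3b$. At most one ball contains $x_0$, and its height satisfies $\theta_i^{-1}\le\sqrt n\le b$. Let $\mathcal I$ index the other balls, and for $i\in\mathcal I$ put
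$$
U_0=-\sum_{j\in\mathcal I}\theta_j\chi_j,\qquad U_i=U_0+2\theta_i\chi_i,\qquad\Gamma_i=\frac1n\sum_t\chi_i(x_t).
$$
All these utilities lie in $\mathcal F$ by Lemma 7.

The point $x_0$ maximizes $U_0$, with value $0$. The numbers $Q_i=n\theta_i\mathbb E_0\Gamma_i$ therefore satisfy
$$
\sum_{i\in\mathcal I}Q_i=\mathbb E_0R_n\le3b.
$$
The point $z_i$ maximizes $U_i$, with value $\theta_i$, and $U_i\le\theta_i\chi_i$. So $R_n\ge n\theta_i(1-\Gamma_i)$ under $U_i$, and (17) gives $\mathbb E_i\Gamma_i\ge3/4$.

If $\mathbb E_0\Gamma_i>1/2$, then $Q_i\ge n\theta_i/2\ge8/\theta_i$ by (17). Otherwise, (19) and $\chi_i^2\le\chi_i$ give $1/8\le2\theta_iQ_i/\sigma^2$. In both cases $\theta_i^{-1}\le16Q_i/\sigma^2$. Summing over $\mathcal I$ proves (18).

**Step 4: the prior.** By (18), $\Sigma=\sum_i\ell_i^{-q\nu}\le C\Lambda$. Let $\pi$ put mass $\ell_i^{-q\nu}/\Sigma$ at $z_i$. For $x\in G$, Lemma 1 gives a point $z_i\in B(x,2\ell(x))$ with $\ell_i\le\ell(x)$. Hence
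$$
\Lambda\,(2\ell(x))^{q\nu}\,\pi\big(B(x,2\ell(x))\big)\ge\Lambda/\Sigma\ge1/C.
$$
By (10), $h_\pi(x;\Lambda,q\nu)\le C\ell(x)\le2Cg(x)$. ∎

## Appendix E. Consequences

In E.1 and E.2, put $\alpha=q\nu$ and $\Lambda_q=\tau^{-\alpha-\rho}$. Thus $\Lambda_2=n$ and $\Lambda_1=n\tau^\nu\in[1,n]$.

### E.1 Removing the bias floor

*Proof of Proposition 3.* Let $t_k=2^k\tau$ for $0\le k\le k_*$, where $k_*$ is the least integer with $t_{k_*}\ge1$. By (A1), there is a set $Z_k$ of at most $Ct_k^{-\rho}$ points whose $t_k$-balls cover $\mathcal M$. Let $\pi_k$ be the average, over $z\in Z_k$, of the uniform distributions on $B(z,3t_k)$. Define
$$
\pi=\sum_{k=0}^{k_*}a_k\pi_k,\qquad a_k\propto\frac1{k_*+1}+\frac1{(k+1)^2}+\frac1{(k_*-k+1)^2}.
$$
The normalizing sum is less than $5$. We claim that
$$
\operatorname{dist}(x,\mathcal M)\le s\le1\ \Longrightarrow\ h_\pi(x;\Lambda_q,\alpha)^\nu\le C\psi_q(s). \tag{20}
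$$

Choose $k$ with $\bar s\le t_k<2\bar s$. Then $k\le1+\log_2(\bar s/\tau)$, $k_*-k\le1+\log_2(1/\bar s)$ and $k_*+1\le C\log(en)$. Therefore $a_k\ge c/\lambda(s)$.

Let $\ell_*=\psi_q(s)^{1/\nu}$. By (6), $\Lambda_q\ell_*^{\alpha+D}=\lambda(s)\bar s^{D-\rho}$. Since $\lambda(s)\le C(\bar s/\tau)^{\alpha+\rho}$, we have $\ell_*\le C\bar s$. So $\ell=\min\{\ell_*,t_k\}$ satisfies $\ell\ge c\ell_*$.

Some $z\in Z_k$ is within $2t_k$ of $x$, and then $B(x,\ell)\subseteq B(z,3t_k)$. Hence
$$
\Lambda_q\ell^\alpha\pi(B(x,\ell))\ge\Lambda_q\ell^\alpha\,\frac{a_k}{|Z_k|}\Big(\frac{\ell}{3t_k}\Big)^D\ge c\,\frac{\Lambda_q\ell_*^{\alpha+D}}{\lambda(s)\,\bar s^{D-\rho}}=c.
$$
Now (10) gives (20).

On $\mathcal F\cup\mathcal B$ we have $|U|\le1$ and $L_n\le C$. Apply Proposition 1 and (20) to three comparators:

- a maximizer of $U$ on $\mathcal M$, which has gap $\Delta_{\mathcal M}$ and distance $0$ from $\mathcal M$;
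- the design $\mathcal E^\star(\phi)$ of (A2), which has gap $\Delta_{\rm model}$ and distance at most $\varepsilon_{\rm am}$;
- $x^\star$, which has gap $0$.

In the cumulative case, the extra term is $b/n=\tau^\nu\le\psi_1(s)$. For the finitely many $n$ excluded in Proposition 1(a), use $r_n\le2$ and enlarge $C$. ∎

### E.2 Sharpness

*Proof of Proposition 4.* Let $f=S$ if $q=2$ and $f=A$ if $q=1$. Proposition 2 gives a resolution $h=h_\pi(\cdot\,;\Lambda,\alpha)$ with $h^\nu\le C(f+n^{-1/2})$. Moreover $\Lambda\le C\Lambda_q$. For $q=1$ this follows from $b/n\le C(\inf A+n^{-1/2})\le C\tau^\nu$. By (12),
$$
\int_{\mathcal D}h^{-\alpha-D}\le C\tau^{-\alpha-\rho}. \tag{21}
$$

Let $H=\sup_{\mathcal M_s}h$ and $s'=\max\{s,H\}\le1$. Since $h$ is $1$-Lipschitz and $\mathcal M\subseteq\mathcal M_s$, we have $h\le2H$ on $\mathcal M_{s'}$. Then (A3) and (21) give
$$
(s')^{D-\rho}H^{-\alpha-D}\le C\tau^{-\alpha-\rho}.
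$$
Using $s'\ge H$, we get $H\ge c\tau$. Using $s'\ge s$, we get $H\ge c\tau(s/\tau)^{(D-\rho)/(\alpha+D)}$. Together these say $H^\nu\ge c\,\underline\psi_q(s)$. Since $\underline\psi_q\ge\tau^\nu$ and $n^{-1/2}=o(\tau^\nu)$, parts (a) and (b) follow.

For (c), write $s(x)=\operatorname{dist}(x,\mathcal M)$ and $\beta=\max\{1,\sup_xf(x)/\underline\psi_q(s(x))\}$. Then $h(x)^\nu\le C\beta\,\underline\psi_q(s(x))$. Substituting in (21) and using Fubini's theorem and (A3),
$$
C\beta^{(\alpha+D)/\nu}\ge\int_{\mathcal D}\max\{s(x),\tau\}^{-(D-\rho)}dx\ge(D-\rho)\int_\tau^1\frac{\operatorname{vol}(\mathcal M_u)}{u^{D-\rho+1}}\,du\ge c\log n.
$$
For large $n$ this forces $\beta>1$, so the supremum defining $\beta$ is at least $c(\log n)^{\nu/(\alpha+D)}$. ∎

### E.3 The Gaussian process model

*Proof of Proposition 5.* Run the simple-regret version twice, with $\lfloor n/4\rfloor$ evaluations each. The first run has $\mathcal X=\mathcal M$ and smoothness $\nu$. The second has $\mathcal X=\mathcal D$ and smoothness $1$. Each uses the prior of E.1 for its own smoothness. By (10), the reduced budget affects (20) only through the constant. Evaluate both outputs $\lfloor n/4\rfloor$ more times and recommend the one with the larger mean.

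Condition on $U$, which fixes the comparators. In the first run, apply (4) and (20) at a maximizer of $U$ on $\mathcal M$. Lemma 6(b) bounds $L_n$ uniformly on $\mathcal M$ outside an event of probability $\delta/5$.

In the second run, $L_n\le L_U$ whenever $U$ is $L_U$-Lipschitz. Apply (4) and (20) at the design of (A2) with $s=\varepsilon_{\rm am}$, and at $x^\star$ with $s=1$.

The final comparison loses at most $C\sqrt{\log(e/\delta)/n}$ relative to the better output, except with probability $\delta/5$. Each claimed bound absorbs this term. Use failure probability $\delta/5$ in the three applications of (4), and take a union bound. ∎

### E.4 Local dimension

*Proof of Proposition 6.* Let $x=\mathcal E_w(\phi^\star)$ and
$$
\ell=\max_{0\le k\le p}\Big(\frac{s_1\cdots s_k}{\mu_0n}\Big)^{1/(2\nu+k)}.
$$
Let $j$ be the number of indices with $s_k>\ell$. If $|u_k|\le\ell/s_k$ for all $k\le j$, then $\mathcal E_w(\Theta(u))\in B(x,p\ell)$ by (A4). Therefore
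$$
n\ell^{2\nu}\pi(B(x,p\ell))\ge\frac{n\mu_0\,\ell^{2\nu+j}}{s_1\cdots s_j}\ge1.
$$
So $h_\pi(x;n,2\nu)\le p\ell$, and Proposition 1(a) gives (9).

For the box, set $\mu_0=1$ in the definition of $\ell$. Take the prior given by Proposition 2(a), and let $H$ be the supremum of its resolution on $\mathcal M$. It suffices to show that $H\ge c\ell$. If $H=1$ this is clear, since all $s_k\le1$.

Otherwise, every ball of radius $H$ centered in $\mathcal M$ has mass at least $1/(nH^{2\nu})$. For each $k\in\{0,\dots,p\}$, the box contains a grid of spacing $3H$ with at least $\prod_{i\le k}(2s_i/3H)$ points. The balls of radius $H$ around these points are disjoint, so
$$
\prod_{i\le k}\frac{2s_i}{3H}\le nH^{2\nu}\qquad\text{for all }k.
$$
This gives $H\ge c\ell$. ∎
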